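\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\low}{\underline{\rho}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{remark}[1][Remark]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}

\title{Sharp Autocorrelation Bounds for Poisson Autoregressions and the Optimality of Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
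This paper studies how negatively correlated a stationary count series with mean $m$ and finite variance can be when each observation is Poisson given an intensity. The intensity may depend in any way on the past and on latent variables. For every $m$, any average of the first $k$ autocorrelations with positive weights is minimized by a self-excited threshold model of order $k$ with finitely many regimes, of which at most one is randomized. At lag one the minimum is found in closed form for $m\le m_0\approx0.993$, where it is attained by a two-regime model. As $m\to\infty$ it equals $-1+(2m)^{-1}+2^{-1/3}\alpha m^{-4/3}+o(m^{-4/3})$, where $-\alpha$ is the largest zero of the Airy function. For an arbitrary linear combination of finitely many autocorrelations the infimum is determined up to $o(1/m)$, and at every mean it is approached by non-randomized threshold models of sufficiently high order.
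\end{abstract}

\section{Introduction}

Most models for time series of counts specify an intensity and draw the next count from a Poisson or mixed Poisson distribution. The linear Poisson autoregression \citep{Ferland2006,Fokianos2009} is the best known example, and its best known limitation is that its autocorrelations cannot be negative. Several remedies have been proposed. \citet{Fokianos2011} used a logarithmic link. \citet{Weiss2022} used a softplus link, whose stationarity theory has recently been sharpened by \citet{Lu2026}. \citet{Wang2014} kept all coefficients positive and let them switch when the last count crosses a threshold, in the manner of \citet{Tong1990}. For this self-excited threshold Poisson autoregression (SETPAR) they found negative autocorrelation by simulation, and they noted the difficulty of treating it theoretically.

These proposals raise two questions. How much negative dependence can a conditionally Poisson model produce at all? And is a threshold a good way of producing it? When the \emph{marginal} distribution is prescribed, the smallest lag-one correlation is the Fr\'echet--Hoeffding bound \citep{Whitt1976}, which is the benchmark for the constructions of \citet{Jia2023} and \citet{Kong2023}. To our knowledge, no corresponding sharp bound is available when the \emph{conditional} distribution is Poisson. The problem is then dynamic, because the rule which sets the intensity also determines the marginal distribution.

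We consider the whole class of stationary conditionally Poisson processes with a given mean $m$ and finite variance, with no restriction on memory, link function or latent variables. The optimization itself produces a threshold. Every process which minimizes a positively weighted average of the first $k$ autocorrelations has finitely many intensity levels, and switches its intensity off when a weighted sum of the last $k$ counts is large enough. At lag one and for $m<m_0\approx0.993$, the unique minimizer is a boundary point of the two-regime model of \citet{Wang2014}. For such means their model attains every lag-one autocorrelation that any conditionally Poisson model can attain, except the minimum itself. For large means the picture is different. The smallest distance from $-1$ is asymptotically $1/(2m)$, with an Airy correction of order $m^{-4/3}$, whereas two regimes with positive coefficients achieve only $1/m$. We also find the term of order $1/m$ for every linear combination of finitely many autocorrelations.

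Our approach is to regard the intensity as a control. It uses the average-cost optimality equation and the occupation measures of Markov decision theory \citep{Derman1970}, and the Lagrangian treatment of a single constraint due to \citet{Beutler1985}. The analysis for large means draws on the connection between ergodic control and principal eigenvalues \citep{Holland1977}, and on classical linear prediction theory.

Section~\ref{sec:model} defines the class and shows that threshold models exhaust its second-order structure. Section~\ref{sec:neg} treats the most negative autocorrelation, and Section~\ref{sec:general} treats general autocorrelation patterns for large counts. Section~\ref{sec:disc} lists what remains open. The proofs are collected in the Appendix.

\section{The model and its properties}
\label{sec:model}

Throughout, $\N=\{0,1,\dots\}$ and $\mathrm{Poisson}(0)$ is the point mass at zero.

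\begin{definition}
A strictly stationary sequence $\{(\la_t,Y_t),\,t\in\mathbb Z\}$ in $[0,\infty)\times\N$ is a conditionally Poisson process if $\E Y_t^2<\infty$ and
\[
\mathcal L(Y_t\mid \la_s,\ s\le t;\ Y_s,\ s<t)=\mathrm{Poisson}(\la_t).
\]
The class of such processes with $\E Y_t=m>0$ is denoted by $\C(m)$.
\end{definition}

The intensity need not be a function of past counts. The definition therefore covers both the observation-driven and the parameter-driven models of \citet{Cox1981}. It also covers negative binomial and zero-inflated autoregressions, for which the mixing variable is absorbed into $\la_t$.

Two subclasses will be important. The SETPAR model of \citet{Wang2014} is
\begin{equation}\label{setpar}
\la_t=\begin{cases}d_1+a_1\la_{t-1}+b_1Y_{t-1},&Y_{t-1}\le r,\\ d_2+a_2\la_{t-1}+b_2Y_{t-1},&Y_{t-1}>r,\end{cases}
\end{equation}
with $r\in\N$, strictly positive coefficients, $a_1<1$ and $a_2+b_2<1$. The second subclass has more regimes and no slopes.

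\begin{definition}
A conditionally Poisson process is a pure threshold autoregression of order $p$ if
\[
\la_t=d(Y_{t-1}\wedge R,\dots,Y_{t-p}\wedge R)
\]
for some $R\in\N$ and some rule $d:\{0,\dots,R\}^p\to[0,\infty)$.
\end{definition}

Every rule defines exactly one stationary process, since the truncated lagged counts form a finite Markov chain which can reach zero from every state. The moments of this process are continuous in the values of $d$.

Write $v=\var(Y_t)=m+\var(\la_t)$, and let $\rho(h)$ be the autocorrelation of $\{Y_t\}$ at lag $h$. For $w\in\R^k$ put
\[
\rho_w=\sum_{h=1}^kw_h\rho(h),\qquad \low_w(m)=\inf_{\C(m)}\rho_w,\qquad \low(m)=\inf_{\C(m)}\rho(1).
\]
The class $\C(m)$ is closed under finite mixtures. Hence the attainable vectors $(\rho(1),\dots,\rho(k))$ form a convex set, whose closure is determined by the numbers $\low_w(m)$. We first show that these numbers are already determined by threshold models.

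\begin{theorem}\label{thm:exhaust}
Let $\mathcal M_k\subset\R^{k+2}$ be the set of moment vectors
\[
(\E Y_0,\ \E Y_0^2,\ \E Y_0Y_1,\ \dots,\ \E Y_0Y_k)
\]
of all conditionally Poisson processes. Then $\mathcal M_k$ is convex with non-empty interior. Every interior point is the moment vector of a pure threshold autoregression with strictly positive intensities, whose order may exceed $k$. For every $m>0$ and $w\in\R^k$, the infimum $\low_w(m)$ is unchanged if it is restricted to such autoregressions.
\end{theorem}

We close the section with two elementary relations. Since $Y_1-\la_1$ has variance $m$ and is orthogonal to $\la_1$ and $Y_0$, and since counts are non-negative,
\begin{equation}\label{basic}
2v\{1+\rho(1)\}=m+\E u^2,\qquad v\rho(h)\ge-m^2,
\end{equation}
where $u=\la_1+Y_0-2m$. Together they give $\low(m)\ge-2m/(2m+1)$.

\section{The most negative autocorrelation}
\label{sec:neg}

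Let $\bY_t=(Y_t,\dots,Y_{t-k+1})$. The next theorem describes all minimizers at every mean.

\begin{theorem}\label{thm:structure}
Let $m>0$, and let $w_1,\dots,w_k>0$ have sum one.
\begin{enumerate}
\item The infimum $\low_w(m)$ is negative and is attained. There are a threshold $\beta\in(0,8m]$ and finite sets $\Lambda(y)\subset[0,\infty)$, $y\in\N^k$, with
\[
\Lambda(y)=\{0\}\quad\text{whenever } w^\intercal y\ge\beta,
\]
such that a process in $\C(m)$ is a minimizer if and only if $\la_t\in\Lambda(\bY_{t-1})$ a.s. When $k=1$, $\min\Lambda(y)\ge\max\Lambda(y+1)$ for all $y$.
\item One minimizer is a pure threshold autoregression of order $k$, except that for at most one value of $\bY_{t-1}$ an independent coin chooses between two intensities.
\item If $8m\le\min_hw_h$, the minimizer is unique in law and has two regimes,
\begin{equation}\label{dead}
\la_t=c\,1\{Y_{t-1}+\dots+Y_{t-k}=0\},
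\end{equation}
where $c$ is the positive root of $c=m\{1+k(1-e^{-c})\}$. In this case $\low_w(m)=-m/(1+c-m)$.
\end{enumerate}
\end{theorem}

In particular, no model with a strictly positive link function attains the minimum. At lag one we can find exactly when the model in Eq~\eqref{dead} is optimal. For $c>0$ let $D=2-(1+c)e^{-c}$ and
\begin{equation}\label{Fstar}
F_*(c)=\inf_{\la>0}\left\{1+\frac Dc-2c+\la+\frac{c^2}{D}\left(\frac{1-e^{-\la}}{\la}-e^{-c}\right)\right\}.
\end{equation}

\begin{theorem}\label{thm:low}
The function $F_*$ has a unique zero $c_0$, and $m_0=c_0/(2-e^{-c_0})$ lies in $(0.98,1)$. For $m>0$ let $c$ be the positive root of $c=m(2-e^{-c})$. The process $\la_t=c\,1\{Y_{t-1}=0\}$ has mean $m$ and
\[
\rho(h)=-\frac{m}{1+c-m}\,(e^{-c}-1)^{h-1},\qquad h\ge1.
\]
It minimizes $\rho(1)$ over $\C(m)$ if and only if $m\le m_0$. For $m<m_0$ it is the only minimizer.
\end{theorem}

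Numerically, $m_0\approx0.993$. As an example, the smallest lag-one autocorrelation of a conditionally Poisson process with mean $1/2$ is about $-0.394$.

For large means the optimal process is quite different. Let $-\alpha$, with $\alpha=2.338\ldots$, be the largest zero of the Airy function $\Ai$.

\begin{theorem}\label{thm:airy}
As $m\to\infty$,
\[
\low(m)=-1+\frac1{2m}+\frac{\alpha}{2^{1/3}\,m^{4/3}}+o(m^{-4/3}).
\]
For any choice of minimizers, $m^{-2/3}(m-|Y_0-m|)$ converges in distribution to the law on $(0,\infty)$ with density proportional to $\Ai(2^{1/3}z-\alpha)^2$.
\end{theorem}

The mechanism can be read from Eq~\eqref{basic}. The variance is largest when the counts alternate between $0$ and $2m$. On the other hand, $u$ is small only if each Poisson error is cancelled at the next step, and this requires room above zero. The low counts therefore stay at a height of order $m^{2/3}$. The limit law is the stationary law of the diffusion studied by \citet{Ferrari2005}, up to scale.

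We can now say how the SETPAR model compares with the best possible model.

\begin{theorem}\label{thm:setpar}
Consider the stationary SETPAR models in Eq~\eqref{setpar} which have mean $m$.
\begin{enumerate}
\item If $m\le m_0$, their lag-one autocorrelations fill exactly the interval $(\low(m),1)$.
\item As $m\to\infty$, the infimum of their lag-one autocorrelations is $-1+m^{-1}+o(m^{-1})$.
\end{enumerate}
\end{theorem}

\begin{remark}
In a parameter-driven model the counts are independent given the whole intensity path. Then $\cov(Y_0,Y_1)=\cov(\la_0,\la_1)\ge-\min\{m^2,\var(\la_0)\}$, so that $\rho(1)\ge-m/(1+m)$. Equality holds when the intensity alternates between $0$ and $2m$. Since $c<2m$ in Theorem~\ref{thm:low}, feedback from the observations does strictly better at every mean. By Theorem~\ref{thm:airy}, it asymptotically halves the distance from $-1$.
\end{remark}

\section{General autocorrelation patterns for large counts}
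\label{sec:general}

Now let $w\in\R^k\setminus\{0\}$ have arbitrary signs, and put
\[
W(\omega)=\sum_{h=1}^kw_h\cos h\omega,\qquad \tau=\min_\omega W(\omega),
\]
\[
\sigma^2=\exp\left[\frac1{2\pi}\int_{-\pi}^{\pi}\log\{W(\omega)-\tau\}\,d\omega\right].
\]
Among all stationary sequences the smallest value of $\rho_w$ is $\tau$. Let $\Omega\subset(-\pi,\pi]$ be the finite set where $W=\tau$, and let $\mathcal K$ be the space of real sequences $s_t=\sum_{\omega\in\Omega}c_\omega e^{i\omega t}$. Write $\overline{s^2}$ for the time average of $s_t^2$. If $0\notin\Omega$, every $s\in\mathcal K$ has time average zero, and
\[
V=\max\{\overline{s^2}:\ s\in\mathcal K,\ s_t\ge-1\text{ for all }t\in\mathbb Z\}
\]
is finite and positive.

\begin{theorem}\label{thm:general}
If $0\in\Omega$, then $\low_w(m)=\tau$ for every $m>0$. If $0\notin\Omega$, then as $m\to\infty$,
\[
\low_w(m)=\tau+\frac{\sigma^2}{Vm}+o(m^{-1}).
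\]
\end{theorem}

The factor $\sigma^2$ reflects the unpredictability of the Poisson errors, and $V$ reflects the non-negativity of the counts.

\begin{remark}
The constant depends on the arithmetic of the frequencies. Take $0<\omega_0<\pi$ and $\rho_w=\rho(2)-4\rho(1)\cos\omega_0$, which is small when the series is close to a cycle of frequency $\omega_0$. Here $\tau=-1-2\cos^2\omega_0$ and $\sigma^2=1/2$. If $\omega_0/(2\pi)$ is irrational, the largest admissible amplitude is $1$, and $\sigma^2/V=1$. If it is rational with reduced denominator $n$, the largest amplitude is $1/\cos(\pi/n)$, and $\sigma^2/V=\cos^2(\pi/n)$.
\end{remark}

\section{Discussion}
\label{sec:disc}

For $m>m_0$ we have no closed form for $\low(m)$. The minimizers are then characterized by the optimality equation in the proof of Theorem~\ref{thm:structure}, and it would be interesting to locate the successive means at which a new regime appears. The expansion in Theorem~\ref{thm:airy} takes hold slowly, since the relative correction to $1/(2m)$ is about $3.7\,m^{-1/3}$.

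Theorem~\ref{thm:exhaust} gives no bound on the order or on the number of regimes, and we do not know the best value attainable with a fixed number of regimes greater than two. Lastly, our results concern the range of the autocorrelations. They do not give a formula for the autocorrelation function of Eq~\eqref{setpar} at general parameter values.

\section{Appendix}

Below, $C$ is a positive constant which may change from line to line, $\|\cdot\|_2$ is the $L_2$-norm, and $\Pi_\la$ is a Poisson variable with mean $\la$. The errors $\eps_t=Y_t-\la_t$ are martingale differences with $\E(\eps_t^2\mid\la_t)=\la_t$ and $\E(\eps_t^4\mid\la_t)=\la_t+3\la_t^2$.

\subsection{Proof of Theorem~\ref{thm:exhaust}}

\begin{proof}
Convexity follows by taking mixtures. Consider the parameter-driven processes with
\[
\la_t=m+\sum_{j=0}^k(2s_j)^{1/2}\cos(\omega_jt+\varphi_j),
\]
where the $\omega_j\in(0,\pi)$ are distinct, the phases are independent and uniform, and the $s_j>0$ are small. The matrix $(\cos h\omega_j)_{0\le h,j\le k}$ is invertible. Varying $m$ and the $s_j$ shows that the interior of $\mathcal M_k$ meets every slice $\{\E Y_0=m\}$, $m>0$. By convexity it is dense in each slice. The last assertion of the theorem therefore follows from the assertion about interior points, which we prove in two steps.

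\emph{Step 1. The convex hull of the moment vectors of strictly positive rules of order $k$ is dense in $\mathcal M_k$.}
The moment vector is the expectation of
\[
f_t=(\la_t,\ \la_t+\la_t^2,\ \la_tY_{t-1},\ \dots,\ \la_tY_{t-k}).
\]
Approximate $\la_t$ in $L_2$ by a function $\la_t'$ of $\la_t$ with finitely many positive values. Obtain $Y_t'$ from $Y_t$ by independent thinning if $\la_t'<\la_t$, and by adding an independent Poisson$(\la'_t-\la_t)$ variable otherwise. Then $(\la_t',Y_t')$ is conditionally Poisson, and
\[
\E(Y_t-Y_t')^2=\E|\la_t-\la_t'|+\E(\la_t-\la_t')^2.
\]
We may thus assume that $\la_t$ takes values in a finite subset of some $(0,\bar\la]$.

The law of $(\bY_{t-1}\wedge R,\la_t)$ satisfies the balance equations of a Markov decision process with finitely many states and actions, in which every rule gives an irreducible chain. Such a law is a convex combination of the stationary laws of non-randomized rules \citep{Derman1970}. It determines $\E f_t$ up to an error of at most $\bar\la\,\E(\Pi_{\bar\la}-R)^+$ in each coordinate. Letting $R\to\infty$ proves the claim.

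\emph{Step 2. Alternating between rules.}
By Step 1, an interior point $z$ of $\mathcal M_k$ is interior to the convex hull of the moment vectors $z_1,\dots,z_J$ of finitely many rules $d^{(1)},\dots,d^{(J)}$. Their values lie in some $[\eta,\bar\la]$ with $\eta>0$. On a small closed ball around $z$, choose convex weights $\pi_i(z')$, continuous in $z'$, with $\sum_i\pi_i(z')z_i=z'$. Divide $[0,1]$ into consecutive intervals $I_i$ of lengths $\pi_i(z')$.

We build a clock from the observations. For integers $N,L,K$ let
\[
A_t=K\wedge\inf\{j\ge0:\ Y_{t-1-j}=\dots=Y_{t-L-j}=0\},\qquad j_t=A_t\bmod N,
\]
and set
\[
\la_t=\sum_{i=1}^JN\,\bigl|I_i\cap[j_t/N,(j_t+1)/N]\bigr|\;d^{(i)}(\bY_{t-1}).
\]
This is a pure threshold autoregression with intensities in $[\eta,\bar\la]$. Its moment vector $\Gamma(z')$ is continuous in $z'$. Moreover,
\[
\pr(A_{t+1}\ne A_t+1)\le e^{-\eta L}+(1-e^{-\bar\la L})^{\lfloor K/L\rfloor}=:\epsilon.
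\]
With probability at least $1-N\epsilon$, the process agrees on $t=1,\dots,N$ with one whose clock advances by one at every step. For the latter process the window consists of at most $J+1$ stretches with a fixed rule and at most $J$ further steps, and rule $i$ is used $N\pi_i(z')+O(1)$ times. Under a fixed rule, $\E f_t$ converges to $z_i$ geometrically and uniformly in the initial state, because $k$ successive zeros occur with probability at least $e^{-k\bar\la}$. The second moments of $f_t$ are uniformly bounded. Averaging over the window gives
\[
|\Gamma(z')-z'|\le C\{N^{-1}+(N\epsilon)^{1/2}\}.
\]
Choose $N$, then $L$, then $K$ large. Then $z'\mapsto z+z'-\Gamma(z')$ maps the ball into itself. By Brouwer's theorem, $\Gamma(z')=z$ for some $z'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:structure}}

\begin{proof}
For the process in Eq~\eqref{dead}, the mean time between visits of $\bY_t$ to zero is $1+k(1-e^{-c})$. Its mean is therefore $c/\{1+k(1-e^{-c})\}$, which increases strictly from $0$ to $\infty$ with $c$. When this mean is $m$, we have $Y_0Y_h=0$ for $1\le h\le k$ and $v=m(1+c-m)$. Thus $\rho_w=-m/(1+c-m)$. It follows that $\varrho=-\low_w(m)$ lies in $(0,1]$.

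\emph{Step 1. The optimality equation.}
Let $\beta\in[0,8m]$ and $\bar\la=8m/\varrho$. For bounded $U:\N^k\to\R$ put
\[
Q_\beta U(y,\la)=\la\,w^\intercal y+\varrho\la^2-\beta\la+\E\,U(\Pi_\la,y_1,\dots,y_{k-1}),
\]
\[
T_\beta U(y)=\min_{0\le\la\le\bar\la}Q_\beta U(y,\la).
\]
The function $T_\beta U$ is bounded because $\la=0$ is allowed. At each $y$, the difference $T_\beta^kU-T_\beta^kU'$ lies between the expectations of $U-U'$ after $k$ steps of two control strategies. Every strategy reaches the zero state with probability at least $e^{-k\bar\la}$. Hence $T_\beta^k$ contracts the seminorm $\sup U-\inf U$ by the factor $1-e^{-k\bar\la}$. There is thus a unique pair $(g_\beta,U_\beta)$ with $U_\beta$ bounded,
\[
T_\beta U_\beta=U_\beta+g_\beta,\qquad U_\beta(0)=0,
\]
and it depends continuously on $\beta$.

The operator $T_\beta$ preserves coordinatewise non-decreasing functions, so $U_\beta$ is non-decreasing. Consequently every $\la>(\beta-w^\intercal y)^+/\varrho$ gives a strictly larger value of $Q_\beta U_\beta(y,\cdot)$ than $\la=0$. The restriction $\la\le\bar\la$ can therefore be dropped, and
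\[
\Delta_\beta(y,\la):=Q_\beta U_\beta(y,\la)-U_\beta(y)-g_\beta\ge0\qquad\text{for all }\la\ge0.
\]
Let $\Lambda_\beta(y)$ be the zero set of $\Delta_\beta(y,\cdot)$. It is non-empty and bounded, hence finite by analyticity. It equals $\{0\}$ when $w^\intercal y\ge\beta$. If $k=1$, $\la\in\Lambda_\beta(y)$ and $\la'\in\Lambda_\beta(y')$, adding the two optimality inequalities gives $(\la-\la')(y-y')\le0$.

For a conditionally Poisson process with any mean, stationarity gives
\begin{equation}\label{ident}
\E\Delta_\beta(\bY_0,\la_1)=\E(\la_1w^\intercal\bY_0+\varrho\la_1^2-\beta\la_1)-g_\beta.
\end{equation}
The constant intensity $\beta/\{2(1+\varrho)\}$ shows that $g_\beta\le-\beta^2/8$.

\emph{Step 2. Matching the mean.}
Call a rule $\beta$-optimal if $d(y)\in\Lambda_\beta(y)$ for all $y$. All these rules vanish outside the finite set $\{y:w^\intercal y<8m\}$, and the pairs $(\beta,d)$ with $d$ $\beta$-optimal form a compact set. The $0$-optimal rule has mean zero. By Eq~\eqref{ident}, an $8m$-optimal rule has mean at least $-g_{8m}/(8m)\ge m$.

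Consider the set of $\beta$ admitting an optimal rule with mean at most $m$, and the set of $\beta$ admitting one with mean at least $m$. They are closed and non-empty, and they cover $[0,8m]$, so they have a common point $\beta>0$. Pass from one of the two rules to the other by changing one state at a time. This gives two $\beta$-optimal rules which differ in at most one state and whose means lie on either side of $m$. If a coin chooses between them in that state, the mean is continuous in the bias of the coin. We obtain a process in $\C(m)$ of the form stated in part 2, with $\Delta_\beta(\bY_0,\la_1)=0$ a.s.

\emph{Step 3. Identifying the minimizers.}
On $\C(m)$, Eq~\eqref{ident} reads
\[
v(\rho_w+\varrho)=\E\Delta_\beta(\bY_0,\la_1)+\gamma,
\]
where $\gamma=g_\beta+(\beta+\varrho)m-(1+\varrho)m^2$ does not depend on the process. The process of Step 2 shows that $\gamma\ge0$. Along a minimizing sequence $v\le m^2/|\rho_w|$ is bounded, so the left side tends to zero and $\gamma\le0$. Thus $\gamma=0$, which proves parts 1 and 2 with $\Lambda=\Lambda_\beta$.

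Finally let $8m\le\min_hw_h$. Then $\Lambda(y)=\{0\}$ for all $y\ne0$. Iterating the optimality equation $k$ times gives $U_\beta(j,0,\dots,0)=H$ for all $j\ge1$, where $H=-kg_\beta>0$. Hence $\Lambda(0)$ is the set of minimizers of $\varrho\la^2-\beta\la+H(1-e^{-\la})$. The minimum value $g_\beta$ is negative, so $0\notin\Lambda(0)$. The derivative is strictly convex, so there is only one positive minimizer. This proves part 3.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}

\begin{proof}
The mean and $\rho(1)$ were computed in the preceding proof. The indicators $1\{Y_t=0\}$ form a two-state chain with second eigenvalue $e^{-c}-1$, and $\E(Y_h\mid Y_0)=c\,\pr(Y_{h-1}=0\mid Y_0)$. This gives $\rho(h)$.

\emph{Step 1. The process is optimal if and only if $F_*(c)\ge0$.}
Note that $1<D<2$ and $dD/dc=ce^{-c}$. Put
\[
\varrho=\frac m{1+c-m}=\frac c{c+D},\quad \kappa=\frac{c^2}D,\quad H=\varrho\kappa,\quad \beta=2\varrho c+He^{-c},
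\]
\[
\Delta(y,\la)=\la y+\varrho\la^2-\beta\la+H(1-e^{-\la})+H\,1\{y=0\}.
\]
Direct substitution gives $\Delta(0,c)=\partial_\la\Delta(0,c)=0$, and $\Delta(y,0)=0$ for $y\ge1$. Since $\E e^{-\la_1}=\pr(Y_0=0)$, the two sides of
\begin{equation}\label{cert}
v\{\rho(1)+\varrho\}=\E\Delta(Y_0,\la_1)
\end{equation}
differ by a constant on $\C(m)$. Both vanish for our process, so Eq~\eqref{cert} holds throughout $\C(m)$.

The second derivative of $\Delta(0,\cdot)$ is $\varrho(2-\kappa e^{-\la})$. It is increasing, and it is positive at $c$ because $c^2e^{-c}<1$. So $\Delta(0,\cdot)$ is concave on a possibly empty initial interval and strictly convex afterwards, and $c$ lies in the convex part. As $\Delta(0,0)=H>0$, we get $\Delta(0,\la)>0$ for $\la\ne c$.

Next, $\Delta(1,\la)/(\varrho\la)$ is the expression in braces in Eq~\eqref{Fstar}, and $\Delta(y,\la)\ge\Delta(1,\la)$ for $y\ge1$. If $F_*(c)\ge0$, then $\Delta\ge0$ and our process is optimal by Eq~\eqref{cert}. If $F_*(c)>0$, equality forces $\la_1=c\,1\{Y_0=0\}$ a.s.

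If $F_*(c)<0$, choose $\la$ with $\Delta(1,\la)<0$. Modify the rule so that a count of one is followed by this intensity with probability $\epsilon$. By the implicit function theorem, the mean stays equal to $m$ if $c$ is changed by a suitable $O(\epsilon)$. The right side of Eq~\eqref{cert} is then $\epsilon\,\pr(Y_0=1)\Delta(1,\la)+O(\epsilon^2)$, which is negative for small $\epsilon>0$.

\emph{Step 2. The sign of $F_*$.}
Write $F_*(c)=F_0(c)-S(\kappa)$, where
\[
F_0(c)=1+\frac Dc-2c+\kappa(1-e^{-c}),\qquad
S(\kappa)=\sup_{\la>0}\left\{\kappa\left(1-\frac{1-e^{-\la}}\la\right)-\la\right\}.
\]
The function $S$ is continuous and non-decreasing. It is zero for $\kappa\le2$ and positive for $\kappa>2$. Also $\kappa$ increases with $c$. Expanding shows that
\[
cD\,F_0(c)=(2-e^{-c}-c)\,G(c),\qquad G(c)=2+2c-c^2-(1+c)^2e^{-c}.
\]
Here $G\ge2-4/e>0$ on $(0,2]$, and $G'(c)=(1-c)D$. Let $c_1\in(1,2)$ be the root of $c=2-e^{-c}$.

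On $(0,1]$ we have $\kappa<1$, so $F_*=F_0>0$. On $[1,c_1]$ the factorization shows that $F_0$, and hence $F_*$, is strictly decreasing. On $[c_1,2]$ we have $F_0\le0$ and $\kappa\ge c_1/(c_1-1)>2$, so $F_*<0$.

For $c\ge2$ use $(1-e^{-\la})/\la\le2/(2+\la)$ with $2+\la=(2\kappa)^{1/2}$, and then $x^{1/2}-1\le(x-1)/2$. This gives
\[
F_*(c)\le-1+\frac Dc-\kappa e^{-c}+2c\{(2/D)^{1/2}-1\}\le-1+\frac Dc+\frac{ce^{-c}}D.
\]
The last expression decreases on $[2,\infty)$ and is less than $-0.03$ at $c=2$.

Thus $F_*$ has a unique zero $c_0\in(1,c_1)$, is positive before it, and is negative after it. Since $c_1$ corresponds to $m=1$, we have $m_0<1$. The inequality $(1-e^{-\la})/\la\ge e^{-\la/2}$ gives $S(\kappa)\le(\kappa-2)^2/4$. At $c=1.8$ this bound is less than $0.003$, while $F_0>0.013$. Hence $c_0>1.8$ and $m_0>0.98$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:airy}}

\begin{proof}
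For $\psi\in H^1(0,\infty)$ with $\psi(0)=0$ and $\int\psi^2=1$, let
\[
\mathcal E(\psi)=\int_0^\infty\{\psi'(z)^2+2z\psi(z)^2\}\,dz.
\]
Its minimum is the lowest Dirichlet eigenvalue $\mathcal E_0=2^{2/3}\alpha$ of $-d^2/dz^2+2z$. The minimum is attained only by multiples of $\Ai(2^{1/3}z-\alpha)$, and it is approached by functions in $C_c^\infty(0,\infty)$. The expansion to be proved is
\[
2m\{1+\low(m)\}=1+\{\mathcal E_0+o(1)\}m^{-1/3}.
\]

\emph{Upper bound.}
Fix $\psi\in C_c^\infty(0,\infty)$ with $\int\psi^2=1$. Let $Z$ have density $\psi^2$, and put $\phi=\psi'/\psi$. Then $\E\phi(Z)=0$ and $\E\phi(Z)^2\le\int\psi'^2$. Fix also $\chi\in C_c^\infty(\R)$ with $\E\chi(Z)=0$.

Let $M$ be large and $\delta=M^{-1/3}$. One cycle of the process consists of a high count $Y$ and a low count $Y'$, with respective intensities
\[
\la=2M-Z/\delta^2,\qquad \la'=\{2M-Y+\chi(Z)/\delta\}^+.
\]
Given $Y'$, draw $Z'$ according to an $L_2$-optimal coupling of the law of $\delta^2Y'$ with the density $\psi^2$. Start the next cycle from $Z'$. The sequence of cycles is stationary, so a fair random choice of parity yields a conditionally Poisson process.

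Since $Z$ is bounded away from zero and $M^{2/3}\gg M^{1/2}$, taking the positive part changes $\la'$ by $o(1)$ in $L_2$. The mean is therefore $m=M+o(1)$. It is continuous in $M$, so every large $m$ occurs.

We now estimate $\|\delta^2Y'-Z'\|_2$. The quadratic Wasserstein distance $W_2$ between Poisson$(\la)$ and $N(\la,\la)$ is bounded uniformly in $\la$ \citep{Rio2009}. Apply this conditionally to both counts, and note that
\[
\|\la^{1/2}-(2M)^{1/2}\|_2=O(M^{1/6}),\qquad \|(\la')^{1/2}-Z^{1/2}/\delta\|_2=O(M^{1/4}).
\]
We obtain standard normal variables $G_1,G_2$, independent of each other and of $Z$, such that up to errors $o(\delta)$ in $L_2$,
\begin{align*}
\delta^2Y'&=Z+\delta\chi(Z)-(2\delta)^{1/2}G_1+\delta Z^{1/2}G_2\\
&=Z+\delta\chi(Z)+(2\delta)^{1/2}G.
\end{align*}
Here $G$ is standard normal and independent of $Z$, and we used $(2\delta+\delta^2Z)^{1/2}=(2\delta)^{1/2}+O(\delta^{3/2})$.

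Put $Z_s=Z+s\chi(Z)+(2s)^{1/2}G$ for $0\le s\le\delta$. For $f\in C_c^\infty(\R)$, integration by parts against $\psi^2$ gives
\[
\frac d{ds}\E f(Z_s)=\E\{\chi(Z)f'(Z_s)+f''(Z_s)\}=\E\{f'(Z_s)\,\Theta_s(Z)\},
\]
where
\[
\Theta_s=\chi-\frac{2\phi}{1+s\chi'}+\frac{s\chi''}{(1+s\chi')^2}.
\]
The laws of $Z_s$ thus solve a continuity equation with velocity $\E\{\Theta_s(Z)\mid Z_s\}$. Their $W_2$-speed is at most the $L_2$-norm of the velocity \citep[Theorem 8.3.1]{Ambrosio2008}. It follows that
\[
\|\delta^2Y'-Z'\|_2\le\int_0^\delta\|\Theta_s(Z)\|_2\,ds+o(\delta)=\delta\|(2\phi-\chi)(Z)\|_2+o(\delta).
\]

The variable $\la_1+Y_0-2M$ equals $\chi(Z)/\delta+o(1)$ in $L_2$ at a low step, and $(\delta^2Y'-Z')/\delta^2$ at a high step. Hence
\[
2v\{1+\rho(1)\}\le\E(Y_0+Y_1-2M)^2\le m+\frac{\|\chi(Z)\|_2^2+\|(2\phi-\chi)(Z)\|_2^2+o(1)}{2\delta^2}.
\]
Conditioning on the parity gives $v\ge(\E Y-\E Y')^2/4=m^2\{1-2\delta\E Z+o(\delta)\}$. Now divide, let $M\to\infty$, let $\chi(Z)\to\phi(Z)$ in $L_2$, and optimize over $\psi$. The result is
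\begin{equation}\label{upper}
2m\{1+\low(m)\}\le1+\{\mathcal E_0+o(1)\}m^{-1/3}.
\end{equation}

\emph{Lower bound and limit law.}
Take minimizers, and now let $\delta=m^{-1/3}$. With $x_t=Y_t-m$ and $u$ as in Eq~\eqref{basic}, we have $x_1=-x_0+u+\eps_1$. Put
\[
\zeta=\delta^2(m-|x_0|),\qquad \xi=\delta\,\mathrm{sgn}(x_0)\,u,\qquad A=\E\{\zeta(2-\delta\zeta)\},
\]
where $\mathrm{sgn}(0)=1$. Then $v=m^2(1-\delta A)$, and Eq~\eqref{basic} becomes
\begin{equation}\label{ratio}
2m\{1+\low(m)\}=\frac{1+\delta\E\xi^2}{1-\delta A}.
\end{equation}
Since $v\le m^2/|\low(m)|=m^2\{1+O(\delta^3)\}$, we have $A\ge-C\delta^2$. By Eq~\eqref{upper},
\begin{equation}\label{energy}
\E\xi^2+A\le\mathcal E_0+o(1).
\end{equation}
The inequalities $Y_0\ge0$ and $\la_1\ge0$ give $|x_0|\le m+|u|$, that is, $\zeta^-\le\delta|\xi|$. So $\zeta^-\to0$ in $L_2$. As $\delta\zeta\le1$, Eq~\eqref{energy} also bounds $\E\zeta^+$. Every sequence of means tending to infinity therefore has a subsequence along which $\zeta$ converges in distribution to a law $\nu$ on $[0,\infty)$. Along this subsequence, Fatou's lemma gives $\liminf A\ge2\int z\,d\nu$.

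Let $\varphi\in C_c^\infty(\R)$, let $f$ be a primitive of $\varphi$, and put $\Phi(x)=f\{\delta^2(m-|x|)\}$. For large $m$ this function is smooth and even, with $|\Phi^{(j)}|\le C\delta^{2j}$ for $j\le3$. By stationarity, $\E\Phi(x_0)=\E\Phi(x_0-u-\eps_1)$. Expand first in $\eps_1$ and then in $u$ to get
\[
0=-\E\{\Phi'(x_0)u\}+\tfrac12\E\{\Phi''(x_0)\la_1\}+O\{\delta^6\E|\eps_1|^3+\delta^4\E u^2+\delta^6\E(|u|\la_1)\}.
\]
We have $\|u\|_2=O(\delta^{-1})$, $\|\la_1\|_2=O(\delta^{-3})$ and $\E|\eps_1|^3=O(\delta^{-9/2})$, so the remainder is $O(\delta^{3/2})$. Substituting $\la_1=m-x_0+u$ and dividing by $\delta/2$ gives
\[
\E\{2\varphi(\zeta)\xi+\varphi'(\zeta)\}=\E\Psi(x_0)+o(1),\qquad \Psi(x)=\frac xm\,\varphi'\{\delta^2(m-|x|)\}.
\]
The function $\Psi$ is odd, with Lipschitz constant $O(\delta^2)$. Hence
\[
2|\E\Psi(x_0)|=|\E\{\Psi(x_1)-\Psi(-x_0)\}|\le C\delta^2\|u+\eps_1\|_2=O(\delta^{1/2}).
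\]

Since $\xi^2\ge2\varphi(\zeta)\xi-\varphi(\zeta)^2$, we conclude that $\liminf\E\xi^2\ge-\int(\varphi'+\varphi^2)\,d\nu$. Replacing $\varphi$ by its multiples yields
\[
\Bigl(\int\varphi'\,d\nu\Bigr)^2\le4\,(\liminf\E\xi^2)\int\varphi^2\,d\nu .
\]
By the variational characterization of Fisher information \citep[Chapter 4]{Huber1981}, $\nu$ has an absolutely continuous density $p$ on $\R$ with $\int p'^2/p\le4\liminf\E\xi^2$. Thus $\psi=p^{1/2}$ belongs to $H^1(\R)$ and vanishes on $(-\infty,0]$. With Eq~\eqref{energy},
\[
\mathcal E_0\le\mathcal E(\psi)\le\liminf(\E\xi^2+A)\le\limsup(\E\xi^2+A)\le\mathcal E_0.
\]
So $\psi$ is the Airy minimizer, and $\E\xi^2+A\to\mathcal E_0$. The sequence of means was arbitrary, and Eq~\eqref{ratio} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:setpar}}

We need continuity of the moments up to the boundary of the parameter space. The coupling in the next lemma is of the kind used by \citet{Douc2013}.

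\begin{lemma}\label{lem:cont}
Fix $r$, and let the coefficients in Eq~\eqref{setpar} be non-negative with $\max_ia_i+\max_ib_i<1$. Then there is a unique stationary process. Its mean and autocovariances are continuous in the coefficients.
\end{lemma}

\begin{proof}
The transition kernel of $\{\la_t\}$ is weakly continuous in the state and the coefficients jointly. Locally uniformly in the coefficients, $\E(\la_1^4\mid\la_0=x)\le\vartheta x^4+C$ with $\vartheta<1$. Stationary laws therefore exist and have locally uniformly bounded fourth moments.

Drive two chains started at $x$ and $x'$ by the same unit Poisson processes. With probability at least $\exp\{-|x-x'|/(1-\max_ia_i)\}$, their counts agree forever and their intensities merge. By the ergodic theorem, any two ergodic stationary laws coincide. Continuity follows from uniqueness, tightness and the moment bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:setpar}]
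Let $m>0$ be arbitrary and let $c$ be as in Theorem~\ref{thm:low}. We first show that every $\rho^\circ$ with $-m/(1+c-m)<\rho^\circ<1$ is attained. Choose $b\in(0,1)$ with $b>\rho^\circ$, and take
\[
r=0,\quad d_1=\theta+\epsilon,\quad d_2=s\theta+\epsilon,\quad a_1=a_2=\epsilon,\quad b_1=b_2=sb+\epsilon,
\]
for $(s,\theta)\in[0,1]\times[\theta_0,\theta_1]$. Let $\mu$ be the stationary mean.

When $\epsilon=0$ we have $\theta e^{-\mu}\le\theta\,\pr(Y_0=0)\le\mu\le\theta/(1-b)$. Thus $\mu<m$ on the side $\theta=\theta_0$ and $\mu>m$ on the side $\theta=\theta_1$, if $\theta_0>0$ is small and $\theta_1$ is large. On the side $s=1$ the model is linear and $\rho(1)=b$. On the side $s=0$ we have $\mu=m$ only at $\theta=c$, and there $\rho(1)<\rho^\circ$. For large $L$, the function
\[
\rho(1)-\rho^\circ+L(2s-1)|\mu-m|
\]
is therefore negative on $s=0$ and positive on $s=1$. By Lemma~\ref{lem:cont}, all these signs persist for small $\epsilon>0$. The Poincar\'e--Miranda theorem then gives a point where $\mu=m$ and $\rho(1)=\rho^\circ$.

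A SETPAR model has strictly positive intensities and unbounded counts, so by Theorem~\ref{thm:structure} it is not a minimizer. It also has $\rho(1)<1$, because $\E(Y_1-Y_0)^2\ge m$. With Theorem~\ref{thm:low}, this proves part 1. Since $c<2m$, we also obtain the upper bound in part 2.

For the lower bound, consider SETPAR models with $m\to\infty$ and $1+\rho(1)\le1/m$. By Eq~\eqref{basic}, $v\le\{1+o(1)\}m^2$ and $\E u^2=O(m)$. As $\la_1\le2m+u$, we have $\E(\la_0;\la_0>3m)=O(1)$. Fix a large $L$, and let $A=\{|\la_0-r|\le Lm^{1/2}+1\}$.

Outside $A$, all counts within $Lm^{1/2}$ of $\la_0$ belong to one regime. For these counts, and given $\la_0$, the variable $u$ is an affine function of $Y_0$ with slope at least one. Hence on $A^c\cap\{\la_0\le3m\}$,
\[
\E(u^2\mid\la_0)\ge\min_{y\in\R}\E\{(\eps_0-y)^2;\,|\eps_0|\le Lm^{1/2}\mid\la_0\}\ge\la_0-Cm/L^2,
\]
by the formulas for the conditional moments of $\eps_0$. It follows that
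\begin{equation}\label{two}
2m\{1+\rho(1)\}\ge\frac{m^2}v\left\{2-\frac{\E(\la_0;A)}m-\frac C{L^2}-o(1)\right\}.
\end{equation}
Pass to a subsequence along which $\pr(A)\to p$ and $r/m\to\bar r\in[0,\infty]$. If $p=0$ or $\bar r=0$, then $\E(\la_0;A)=o(m)$. If $\bar r=1$, then $\E(\la_0;A)=\{p+o(1)\}m$, and $|Y_0-m|\le m+|u|$ gives $v\le\{1-p+o(1)\}m^2$. In all these cases the right side of Eq~\eqref{two} is at least $2-C/L^2-o(1)$.

The remaining case is $p>0$ and $\bar r\notin\{0,1\}$, and we show that it is impossible. Here $\bar r<\infty$, and both $\eps_t$ and $Y_t+Y_{t+1}-2m$ are $O_p(m^{1/2})$. So on $A$, outside an event of vanishing probability, $(\la_0,Y_0,\la_2)/m$ is close to $(\bar r,\bar r,\bar r)$ and $(\la_1,Y_1)/m$ is close to $(2-\bar r,2-\bar r)$. By the central limit theorem, given $A$ the count $Y_0$ falls on either prescribed side of $r$ with probability bounded away from zero. With positive probability, therefore, $Y_0$ and $Y_1$ lie in the same regime. After division by $m$, the map of that regime sends a point near $(\bar r,\bar r)$ close to $2-\bar r$, and a point near $(2-\bar r,2-\bar r)$ close to $\bar r$. This contradicts its monotonicity.

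Letting $L\to\infty$ gives $\liminf m\{1+\rho(1)\}\ge1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{proof}
The spectral representation gives $\rho_w\ge\tau$. Suppose that $0\in\Omega$. Let the intensity be constant in time, equal to $L$ with probability $m/L$ and to zero otherwise. As $L\to\infty$ all autocorrelations tend to one, so $\rho_w\to W(0)=\tau$.

Now suppose that $0\notin\Omega$. By the Fej\'er--Riesz theorem, $W(\omega)-\tau=\sigma^2|q(e^{i\omega})|^2$, where $q$ is a real polynomial with $q(0)=1$ and no zeros in the open unit disc. With $B$ the backshift operator,
\begin{equation}\label{spec}
\rho_w-\tau=\sigma^2\,\var\{q(B)Y_t\}/v.
\end{equation}

\emph{Upper bound.}
Fix $\epsilon>0$. Choose $s\in\mathcal K$ with $\inf_ts_t>-1$ and $\overline{s^2}\ge(1-\epsilon)V$. Choose a real polynomial $\psi(z)=1+\psi_1z+\dots+\psi_nz^n$ such that the squared coefficients of $q\psi$ sum to at most $1+\epsilon$. A long Taylor polynomial of $1/q(\gamma z)$ will do, since $q(z)/q(\gamma z)\to1$ boundedly and almost everywhere on the unit circle as $\gamma\uparrow1$.

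Let $\tilde\eps_t$ be $\eps_t$ clipped to $[-\eta m,\eta m]$ and then centred conditionally on $\la_t$. Set
\[
\la_t=m(1+s_t)+\sum_{j=1}^n\psi_j\tilde\eps_{t-j}.
\]
For small fixed $\eta>0$ we have $0\le\la_t\le Cm$. The shifted sequence $s_{t+\cdot}$ and the last $n$ clipped errors form a Feller chain on a compact space, so a stationary version exists. Every sequence in the orbit closure of $s$ has time average zero and mean square $\overline{s^2}$. The stationary process therefore has mean exactly $m$.

Moreover, $\E(\eps_t-\tilde\eps_t)^2\le\E\eps_t^4/(\eta m)^2=O(1)$. Thus $Y_t-m=ms_t+\psi(B)\eps_t+O(1)$ in $L_2$. Since $q(B)s=0$,
\[
\var\{q(B)Y_t\}\le\{1+\epsilon+o(1)\}m,\qquad v=\{\overline{s^2}+o(1)\}m^2.
\]
By Eq~\eqref{spec}, $\limsup m\{\low_w(m)-\tau\}\le\sigma^2/V$.

\emph{Lower bound.}
Take processes in $\C(m)$ with $\rho_w-\tau=O(1/m)$. Put $x_t=(Y_t-m)/v^{1/2}$ and $\theta=m/v^{1/2}$, so that $x_t\ge-\theta$. Because $q(0)=1$, we have $\var\{q(B)Y_t\}\ge\E\eps_t^2=m$. Hence
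\[
m(\rho_w-\tau)\ge\sigma^2\theta^2.
\]
In particular $\theta$ is bounded. It remains to show that $\liminf\theta^2\ge1/V$.

Let $q_0$ be the monic polynomial whose zeros are the $e^{i\omega}$, $\omega\in\Omega$, all simple. The spectral measures of $\{x_t\}$ concentrate on $\Omega$, so $\|q_0(B)x_t\|_2\to0$. On a fixed window $1\le t\le n$, the solutions of $q_0(B)s=0$ are exactly the restrictions of elements of $\mathcal K$. On this window we can therefore write $x=s+e$, with a random $s\in\mathcal K$ and $\|\max_t|e_t|\|_2\to0$.

By the definition of $V$, every $s\in\mathcal K$ satisfies $\overline{s^2}\le V\{\sup_t(-s_t)\}^2$. As $n\to\infty$,
\[
\frac1n\sum_{t=1}^ns_t^2\to\overline{s^2},\qquad \max_{1\le t\le n}(-s_t)\to\sup_t(-s_t)>0,
\]
uniformly on the unit sphere of $\mathcal K$. The second limit follows from almost periodicity and Dini's theorem. Given $\epsilon>0$, we may thus fix $n$ so that
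\[
\frac1n\sum_{t=1}^ns_t^2\le(1+\epsilon)V\Bigl\{\max_{1\le t\le n}(-s_t)\Bigr\}^2\le(1+\epsilon)V\Bigl(\theta+\max_{1\le t\le n}|e_t|\Bigr)^2.
\]
Taking expectations and using $\E x_t^2=1$ gives $1\le(1+\epsilon)V\liminf\theta^2$. Since $\epsilon$ is arbitrary, the theorem follows.
\end{proof}

\end{document}
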